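# Learning Deep ReLU Networks in Polynomial Time from Teacher Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a deep network from its predictions is cryptographically hard. We show that this hardness disappears when the learner also sees the predictions of nearby training checkpoints, as in online knowledge distillation. Consider a fully connected ReLU teacher of any depth and any bounded input distribution, subject to a nondegeneracy condition, and let the teacher take polynomially many small steps of stochastic gradient descent. From the predictions of these checkpoints on random inputs, a polynomial-time algorithm learns the teacher. It also learns the feature map of the teacher's neural tangent kernel, up to a linear change of coordinates. The algorithm makes no queries and sees no weights, hidden activations, or teacher data. At constant depth, an inverse-polynomial step size and precision suffice. The same method learns one-hidden-layer ReLU networks with an injective output layer under every bounded distribution.

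## 1 Introduction

In knowledge distillation, a student model is fit to the predictions of a trained teacher (Hinton et al., 2015). In the *offline* form the student sees one teacher. In the *online* form it sees a sequence of checkpoints from the teacher's training (Jin et al., 2019).

Harutyunyan et al. (2023), in work also presented by Harutyunyan (2023, Chapter 6), found that online students are often much more accurate. These students acquire a neural tangent kernel (NTK) that resembles the teacher's, although their objective does not ask for it, and the resemblance tracks their test accuracy. The authors left the explanation of this transfer open. Their observations raise three questions.

- *How can predictions carry a kernel?* The NTK is defined through derivatives with respect to weights that the student never sees.
- *What is the teacher's kernel good for?* Even if the student knew the kernel on its training inputs, it would still have to extend it to new inputs.
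- *How large can the advantage of checkpoints be?* An advantage is known for particular targets such as sparse parities (Panigrahi et al., 2025). To our knowledge, no result covers general deep teachers.

We answer these questions for students whose only restriction is polynomial running time.

### 1.1 Our contributions

Our main result (Theorem 2.1) is that online distillation of deep ReLU networks can be done in polynomial time. The exponent does not depend on the depth, and neither the weights nor the inputs need to follow any particular distribution. Offline distillation of the same class is impossible in polynomial time if one-way functions exist (Theorem 2.2).

The proof has three parts.

1. In Section 3 we give a learning algorithm that fits a polynomial rule for comparing two candidate answers. Both training and prediction are convex problems.
2. In Section 4 we show that this algorithm learns a deep network from an unknown linear mixture of its tangent features. This is the core of the paper. The algorithm never has to identify a neuron.
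3. In Section 5 we show that differences between checkpoints provide such a mixture, with no assumption on the spectrum of the NTK.

The student we construct is a convex program. It is larger than the teacher and is not trained by gradient descent. The exponent in its running time is a large absolute constant.

### 1.2 Notation and preliminaries

**The teacher.** Let $\sigma(z)=\max(z,0)$. The teacher has input $h^0=x\in\mathbb R^d$, $L\ge1$ hidden layers of arbitrary widths, and a scalar output:
$$z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad f_w(x)=W^{L+1}h^L+b^{L+1}.$$
The vector $w\in\mathbb R^p$ collects all weights and biases. Let $\delta^l=\partial f_w/\partial z^l$ be the backpropagated signal, with $\delta^{L+1}=1$ and $\sigma'(0)=0$. The *tangent features* $g(x)=\nabla_wf_w(x)$ consist of the blocks
$$\frac{\partial f_w}{\partial b^{l+1}}=\delta^{l+1},\qquad \frac{\partial f_w}{\partial W^{l+1}}=\delta^{l+1}(h^l)^\top,\qquad l=0,\dots,L. \tag{1}$$
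The NTK is $\langle g(x),g(x')\rangle$ (Jacot et al., 2018).

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We fix $\kappa\ge2$ such that $p\le\kappa$, $\|w\|\le\kappa$, and $\|x\|\le\kappa$ for all inputs. Constants in $O(\cdot)$ are absolute. Inputs are rational vectors, and all running times are also polynomial in the bit length of the data.

**Definition 1.1 (Regular input).** An input $x$ is *regular* if, for every hidden layer $l$ and every unit $j$ in it,
$$|z^l_j|\ge1/\kappa,\qquad \|h^l\|\le\kappa,\qquad 1/\kappa\le\|\delta^l\|\le\kappa .$$

This is a quantitative way of saying that $x$ does not lie on a kink and that some gradient reaches the first layer. For a fixed $x$ and almost every $w$, it holds for large $\kappa$ unless an entire layer is inactive at $x$. Individual units may be dead, duplicated, or arbitrarily correlated.

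**Polynomials.** We write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$. We write $P\preceq Q$ if $Q-P$ is a sum of squares of polynomials. This relation is preserved by addition, by multiplication with a sum of squares, and by substitution. The inequalities $(a+b)^2\preceq2a^2+2b^2$ and $\|Ma\|^2\preceq\|M\|^2\|a\|^2$, for a constant matrix $M$, hold in this sense.

## 2 Online versus offline distillation

Let $\mathcal D$ be a distribution of labeled examples. Let $\ell$ be a loss whose derivative $\ell'$ in the prediction is bounded by $\kappa$ and is $\kappa$-Lipschitz, such as the logistic loss. Starting from $w_0=w$, the teacher takes $T$ steps of stochastic gradient descent (SGD) on fresh i.i.d. minibatches $\mathcal B_t$ of size $m\le\kappa$:
$$w_t=w_{t-1}-\frac{\eta}{m}\sum_{(x,y)\in\mathcal B_t}\ell'(f_{w_{t-1}}(x),y)\,\nabla f_{w_{t-1}}(x).$$

Checkpoint $t$ reports its predictions through a function $F_t$ with $|F_t-f_{w_t}|\le\eta^2$, for example by rounding. The student then receives $n$ independent inputs $x_i$ from $\mathcal D$ and the values $F_0(x_i),\dots,F_T(x_i)$. It also knows the scalar parameters $p,L,\kappa,\eta$.

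**Theorem 2.1.** There are an absolute constant $c$ and an algorithm with the following property. For $\varepsilon,\alpha\in(0,1)$, the algorithm uses $n=p^{O(1)}/\varepsilon$ inputs and $T=10^5mpn$ steps. Assume that, with probability at least $1-1/T$ over $(x,y)\sim\mathcal D$, the input $x$ is regular and $|\ell'(f_w(x),y)|\ge1/\kappa$. Assume also that
$$0<\eta\le\Big(\frac{\alpha}{T\kappa^L}\Big)^{c}.$$
Then, in time polynomial in $T$ and $\log(1/\eta)$, the algorithm outputs a predictor $\hat f$ and a feature map $\psi$, both computable within the same time bound. With probability at least $0.9$, there is a matrix $A$ such that
$$\Pr_x\Big(|\hat f(x)-f_w(x)|\le\alpha\ \text{ and }\ \|A\psi(x)-\nabla_wf_w(x)\|\le\alpha\Big)\ge1-\varepsilon .$$

The second guarantee is a form of NTK transfer. On unseen inputs, the teacher's kernel is approximated by the bilinear form $\psi(x)^\top A^\top A\,\psi(x')$ in the student's features.

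**Remark 2.1.** Neither $n$ nor $T$ depends on $\kappa$. The theorem therefore applies, for all small enough $\eta$, whenever the pre-activations, $\delta^1$, and $\ell'$ are almost surely nonzero. At constant depth and polynomial $\kappa$, the step size and the precision can be inverse-polynomial. At larger depths they are exponentially small in $L$, while the number of bits per prediction remains polynomial.

The next result shows that the checkpoints are essential, and that some condition on the gradient is needed.

**Theorem 2.2.** Assume that one-way functions exist, and let $\varepsilon=0.1$ and $\alpha=1/2$.

(a) There is a family of teachers with $\kappa=d^{O(1)}$, uniform inputs on $\{0,1\}^d$, labels $y=f_w(x)\in\{\pm1\}$, and logistic loss, for which every example meets the conditions of Theorem 2.1. No polynomial-time algorithm with exact query access to $f_w$ on $\{0,1\}^d$ achieves the guarantee on $\hat f$ for this family.

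(b) Theorem 2.1 becomes false if the requirement $\|\delta^l\|\ge1/\kappa$ is dropped.

If pseudorandom functions exist in $\mathsf{TC}^0$, both statements hold at constant depth.

Part (a) concerns the network $f_w$ being distilled. We do not claim hardness for a later checkpoint reported to precision $\eta^2$.

The checkpoints in Theorem 2.1 compute almost the same function, so their benefit cannot come from a progression from simple to complex targets. It comes from their differences. An SGD step on an input $x'$ changes the prediction at $x$ by approximately a multiple of $\langle g(x'),g(x)\rangle$.

## 3 Learning by comparing candidate answers

We first consider learning an arbitrary map $\phi:\mathbb R^d\to\mathbb R^k$ from examples $(x_i,\phi(x_i))$. The learner fits a polynomial that scores one candidate value of $\phi(x)$ against another.

**Definition 3.1 (Comparator).** A *comparator* is a polynomial $B(x,v',v)$ of degree at most $2$ in $x$ and at most $16$ in each of $v',v\in\mathbb R^k$, such that $B(x,v',v)=-B(x,v,v')$.

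Comparators form a vector space of dimension $D=(2dk)^{O(1)}$. We want one under which the true answer beats every other candidate.

To make this condition tractable, we use the moment relaxation of Lasserre (2001) and Parrilo (2003). For $\Lambda\ge2$, let $\mathcal M$ be the convex set of linear functionals $E$ on polynomials in $v$ of degree at most $16$ such that
$$E[1]=1,\qquad E[s^2]\ge0\ \text{ whenever }\deg s\le8,\qquad E[(1+\|v\|^2)^8]\le(1+\Lambda^2)^8 .$$
It contains evaluation at every point of norm at most $\Lambda$. Define the loss
$$\mathcal L(B;x)=\max_{E\in\mathcal M}E\big[\|v-\phi(x)\|^2-B(x,\phi(x),v)\big],$$
which is convex in $B$.

**Algorithm 1.** Let $\zeta=\alpha^2/4$, and let $\|B\|_2$ be the Euclidean norm of the coefficients of $B$.

1. *Training.* Compute, to high accuracy, the comparator $\hat B$ that minimizes $\max_i\mathcal L(B;x_i)+\zeta\|B\|_2^2/\Lambda^2$.
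2. *Prediction.* Given $x$, find $E\in\mathcal M$ such that $E'_{v'}E_v[\hat B(x,v',v)]\le\zeta$ for all $E'\in\mathcal M$. Return $\psi(x)=E[v]$.

The prediction step solves a symmetric zero-sum game between two candidate answers.

**Proposition 3.1.** Let $n=\lceil100(D+1)/\varepsilon\rceil$, and assume $\|x\|,\|\phi(x)\|\le\Lambda$ for all inputs. Suppose that some comparator $B$ with $\|B\|_1\le\Lambda$ satisfies
$$\|v-\phi(x)\|^2\preceq B(x,\phi(x),v)+\alpha^2/4, \tag{2}$$
as polynomials in $v$, with probability at least $1-1/(100n)$ over $x$. Then Algorithm 1 runs in time polynomial in $n$ and $\log(\Lambda/\alpha)$. With probability at least $0.98$, it achieves $\Pr_x(\|\psi(x)-\phi(x)\|>\alpha)\le\varepsilon$.

Comparators and sums of squares both survive linear substitutions. We may therefore construct $B$ in the teacher's own coordinates, even though the learner does not know them. The simplest instance is a network with one hidden layer and many outputs.

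**Corollary 3.2.** Let $\phi(x)=M\sigma(Wx+b)\in\mathbb R^k$, where $M$ has full column rank. Assume that $x$, $W$, $b$, $M$, and the pseudoinverse $M^+$ have norm at most $\kappa$. Under every input distribution, Algorithm 1 achieves the guarantee of Proposition 3.1 in time polynomial in $d$, $k$, $1/\varepsilon$, and $\log(\kappa/\alpha)$.

*Proof.* Consider a unit with pre-activation $z$ and a candidate activation $h$. Put $u=\sigma(z)-h$ and $q=h(h-z)$, so that $q=u^2-|z|u$. For $\tau\in(0,1]$,
$$(|z|+\tau)u=u^2+\tau u-q\ \succeq\ \frac{u^2}{2}-\tau^2-\frac{q^2}{2\tau^2}.$$
Dividing by $|z|+\tau\in[\tau,2\kappa^2]$ gives $u^2\preceq4\kappa^2\big(u+\tau+q^2/(2\tau^3)\big)$.

Now substitute $h=M^+v$, and define
$$\mathcal E(x,v)=\|v-MM^+v\|^2+4\kappa^4\sum_j\Big(\frac{h_j^2\,(h_j-z_j(x))^2}{2\tau^3}-h_j\Big).$$
There are at most $k$ units, and $\|v-\phi(x)\|^2=\|v-MM^+v\|^2+\|M(h-\sigma(z))\|^2$. Hence
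$$\|v-\phi(x)\|^2\preceq\mathcal E(x,v)-\mathcal E(x,\phi(x))+4\kappa^4k\tau .$$
Take $\tau=\alpha^2/(16\kappa^4k)$ and $B=\mathcal E(x,v)-\mathcal E(x,v')$. Then (2) holds with $\Lambda=(dk\kappa/\alpha)^{O(1)}$. ∎

## 4 Learning a network from its tangent features

The comparator above is a difference of energies. The energy forces each activation to be near $0$ or $z$, and then rewards the larger of the two.

For a deep network this construction runs into a difficulty. By (1), the tangent features contain $h^l$ only after multiplication by $\delta^{l+1}$, which depends on all later layers. Rewarding these products would also reward wrong choices in later layers that enlarge $\delta^{l+1}$. Moreover, a candidate could hide its errors by claiming that $\delta^{l+1}=0$.

General comparators resolve both problems. If $J(v',v)$ is a symmetric polynomial and $\omega$ is any polynomial, then
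$$(\omega(v')-\omega(v))\,J(v',v)$$
is antisymmetric. Adding this term replaces the weight $\omega(v)$ claimed by a candidate with the true weight $\omega(v')$. This lets us verify one layer at a time without increasing the degree.

**Lemma 4.1.** There is an absolute constant $c_0$ such that every teacher has a comparator $B$ on $\mathbb R^p$, with $\|B\|_1\le\kappa^{c_0L}$, that has the following property. For every regular $x$ and every $\tilde g$ with $\|\tilde g-g(x)\|\le\nu\le\kappa^{-c_0L}$,
$$\|v-g(x)\|^2\preceq B(x,\tilde g,v)+\nu\kappa^{c_0L}.$$

Depth affects only the size of the coefficients, and this enters the running time through its logarithm.

**Theorem 4.2.** Let $n$ be as in Proposition 3.1, let $\mu,\Lambda\ge2$, and let $\nu=\alpha^2/(72\mu^2\kappa^{c_0L})$. Assume $\|\phi(x)\|\le\Lambda$ for all inputs. Suppose there are unknown matrices with $\|M\|\le\mu$ and $\|A\|\le\Lambda$ such that, with probability at least $1-1/(100n)$, the input $x$ is regular and
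$$\|\phi(x)-Mg(x)\|\le\nu,\qquad\|A\phi(x)-g(x)\|\le\nu .$$
Then $\phi$ can be learned with the guarantee of Proposition 3.1, in time polynomial in $n$, $L$, and $\log(\kappa\mu\Lambda/\alpha)$.

This answers the second question of the introduction. Once the teacher's tangent features are known on a sample, in any basis, they can be extended efficiently to new inputs.

## 5 From checkpoints to tangent features

It remains to produce the map $\phi$. The student forms the increments
$$\Delta(x)=\big((F_t(x)-F_{t-1}(x))/\eta\big)_{t=1}^T .$$
It draws a matrix $R$ with $400p^2$ rows, $T$ columns, and independent uniform entries in $\{\pm1/(20p)\}$, and sets
$$\phi(x)=\big(F_0(x),\,R\Delta(x)\big)\in\mathbb R^k,\qquad k=400p^2+1 .$$
The projection makes $k$ independent of $T$. We can therefore choose $n=\lceil200(D+1)/\varepsilon\rceil$ first and $T$ afterwards. Put $\Gamma=T\kappa^L$.

**Lemma 5.1.** There is an absolute constant $c_1$ such that the following holds under the assumptions of Theorem 2.1, for every large enough $c$. We have $\|\phi(x)\|\le\Gamma^{c_1}$ for all inputs. With probability at least $0.98$ over the minibatches and $R$, there are a matrix $M$ with $\|M\|\le\Gamma^{c_1}$ and a set of regular inputs of probability at least $1-1/(100n)$ on which
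$$\|\phi(x)-Mg(x)\|\le\eta\Gamma^{c_1},\qquad \min_{\|u\|\le4\kappa^2}\|g(x)-M^\top u\|\le\eta\Gamma^{c_1}. \tag{3}$$

The matrix $M$ may be singular or badly conditioned. The second inequality says that it can nevertheless be inverted stably on the gradients that actually occur. Theorem 2.1 follows by running Algorithm 1 on $\phi$ and letting $\hat f$ be the first coordinate of $\psi$.

## 6 Related work

**Theory of distillation.** The closest results on checkpoints are those of Panigrahi et al. (2025), who prove a sample complexity advantage for two-layer students learning sparse parities. Their students are trained by gradient methods, whereas our result covers general teachers with a less practical student. Xie et al. (2026) analyze the efficiency of distillation in generalized linear models and matrix approximation. Liu et al. (2021) study labels that a teacher designs for a particular student; our teacher only continues its own training. Boix-Adserà (2024) formalizes distillation as a computational problem. Using white-box access and a linear representation hypothesis, he distills networks that compute decision trees. Theorem 4.2 also exploits a linear representation, but needs only its values on random inputs.

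**Learning ReLU networks.** Learning from outputs alone is hard under cryptographic assumptions (Klivans and Sherstov, 2009), even when the weights are randomly perturbed (Daniely et al., 2023). Theorem 2.2 uses the classical pseudorandom function argument (Valiant, 1984; Goldreich et al., 1986). For Gaussian inputs, Chen et al. (2021) learn deep networks in time exponential in their size. For the networks of Corollary 3.2, polynomial-time algorithms were known for Gaussian inputs (Bakshi et al., 2019) and for nondegenerate symmetric inputs (Ge et al., 2019). Those algorithms recover the weights. Ours only predicts, but works for every bounded distribution.

**Learning with side information.** Circuits become learnable when the values of their gates are revealed (Rivest and Sloan, 1988). In our setting these values are scaled by unknown input-dependent factors and then mixed by an unknown matrix. Perturbing a device in order to learn it is the idea behind differential fault analysis (Biham and Shamir, 1997) and value injection queries (Angluin et al., 2009). Here SGD supplies the perturbations, and the learner neither chooses nor observes them. Cryptanalytic extraction of networks (Carlini et al., 2020) relies on chosen real-valued queries.

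**Convex relaxations.** The quadratic description of a ReLU is used for verification by Raghunathan et al. (2018). Henrion et al. (2023) fit a polynomial whose minimizer is the desired output by sum-of-squares programming, which is the closest precedent for Algorithm 1. Using rules without identifying them is the theme of implicit learning (Juba, 2013). Choosing a winner through a symmetric game is the maximal lottery of Fishburn (1984). Our generalization argument is that of Calafiore and Campi (2005), and Lemma A.1 is a leave-one-out leverage bound in the style of Cohen et al. (2015).

## 7 Conclusion and future work

We showed that a short window of checkpoints turns the cryptographically hard problem of learning a deep ReLU network into a polynomial-time problem. The checkpoints reveal the teacher's tangent features, and these features have enough algebraic structure to be learned by convex programming.

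Several questions remain. We do not know whether a standard student trained by gradient descent can exploit the same information, or whether a student of the teacher's size can be found efficiently. It is also open whether inverse-polynomial step sizes suffice at every depth. Finally, our proof uses the rank-one form of the blocks in (1), so convolutional and attention layers need a further idea.

## A Proofs

We use one elementary inequality twice. Every monomial of degree at most $16$ is a product $m_1m_2$ of monomials of degree at most $8$, and $\pm m_1m_2\preceq(m_1^2+m_2^2)/2\preceq(1+\|v\|^2)^8$. Hence
$$\pm P\preceq\|P\|_1\,(1+\|v\|^2)^8\qquad\text{whenever }\deg P\le16. \tag{4}$$

### A.1 Proof of Proposition 3.1

By (4), all moments of a functional in $\mathcal M$ are bounded by $(1+\Lambda^2)^8$, so $\mathcal M$ is compact. Taking $E$ to be evaluation at $\phi(x)$ shows that $\mathcal L\ge0$. The training objective is strongly convex, and we denote its exact minimizer by $B^\circ$.

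**Training loss.** With probability at least $0.99$, all training inputs satisfy (2). The comparator in (2) then has objective value at most $2\zeta$. Therefore $\max_i\mathcal L(B^\circ;x_i)\le2\zeta$.

**Generalization.** Consider the same optimization problem on $n+1$ i.i.d. inputs. At its minimizer, the negative gradient of the regularizer is a convex combination of subgradients of losses that attain the maximum. By Carathéodory's theorem, at most $D+1$ of these losses are needed. Deleting any other input changes neither the minimizer nor the maximum. By exchangeability, for $n$ training inputs and a fresh input $x$,
$$\Pr\Big(\mathcal L(B^\circ;x)>\max_i\mathcal L(B^\circ;x_i)\Big)\le\frac{D+1}{n+1}\le\frac{\varepsilon}{100}.$$
By Markov's inequality and a union bound, with probability at least $0.98$ we have $\Pr_x(\mathcal L(B^\circ;x)>2\zeta)\le\varepsilon$. We compute $\hat B$ accurately enough that $|\mathcal L(\hat B;x)-\mathcal L(B^\circ;x)|\le\zeta$ for all inputs.

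**Prediction.** The payoff $E'E[\hat B]$ is bilinear and vanishes when $E'=E$. By the minimax theorem,
$$\min_E\max_{E'}E'E[\hat B]=\max_{E'}\min_EE'E[\hat B]\le0,$$
so the prediction step is feasible. Let $E$ be its output. Taking $E'$ to be evaluation at $\phi(x)$ gives $E[\hat B(x,\phi(x),v)]\le\zeta$. If $\mathcal L(\hat B;x)\le3\zeta$, then
$$\|E[v]-\phi(x)\|^2\le E\big[\|v-\phi(x)\|^2\big]\le4\zeta=\alpha^2 .$$
The first inequality follows from $E[\|v-E[v]\|^2]\ge0$.

**Running time.** We use Theorem 4.3.13 of Grötschel et al. (1988). It states that a convex function with an approximate evaluation oracle can be approximately minimized over a convex body with a membership oracle and known inner and outer balls. The time is polynomial in the dimension and in the bit lengths of the balls and of the accuracy.

Membership in $\mathcal M$ consists of a positive semidefiniteness test and a linear inequality. The moments of the uniform distribution on $[-1/(2k),1/(2k)]^k$ are rational with polynomially many bits and satisfy these conditions strictly. They therefore give an inner ball, within $\{E[1]=1\}$, whose radius has polynomially many bits. Mixing with this point makes an approximate solution exactly feasible at negligible cost.

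Linear optimization over $\mathcal M$ thus evaluates both $\mathcal L$ and the convex function $E\mapsto\max_{E'}E'E[\hat B]$. A second application of the theorem performs training and prediction. For training, comparison with $B=0$ gives $\|B^\circ\|_2\le(dk\Lambda/\alpha)^{O(1)}$. The losses are $(dk\Lambda)^{O(1)}$-Lipschitz in $B$, so strong convexity turns accuracy in the objective into the required accuracy in $\hat B$. ∎

### A.2 Proof of Lemma 4.1

In this proof $x$ ranges over regular inputs. The activations $h^l$ and pre-activations $z^l$ are their true values at $x$, so they are constants. Following (1), we split the indeterminate $v\in\mathbb R^p$ into vectors $a^l$ and matrices $H^l$, for $l=0,\dots,L$. A star denotes evaluation at $v=g(x)$:
$$a^{l*}=\delta^{l+1},\qquad H^{l*}=\delta^{l+1}(h^l)^\top .$$

Call a family of polynomials $P=P_x(v)$ *certifiable at cost $C$* if one comparator $B$ with $\|B\|_1\le C$ satisfies $P_x(v)\preceq B(x,g(x),v)$ for all regular $x$. We use three rules.

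**(i) Combination.** Suppose $P\preceq\sum_it_iP_i$, where the $t_i\ge0$ do not depend on $x$ and $P_i$ is certifiable at cost $C_i$. Then $P$ is certifiable at cost $\sum_it_iC_i$.

**(ii) Constraints.** Let $q(x,v)$ be a vector of polynomials of degree at most $1$ in $x$ and at most $8$ in $v$, with $q(x,g(x))=0$. Then $\|q\|^2$ is certified by $\|q(x,v)\|^2-\|q(x,v')\|^2$.

**(iii) Exchange.** Let $P$ be a sum of squares. Suppose a polynomial $J$ with $J(v',v)=J(v,v')$ satisfies $J(g(x),v)=r_xP_x(v)$, where $\kappa^{-O(1)}\le r_x\le\kappa^{O(1)}$. Let $\omega(v)$ be a sum of squares with $\deg\omega+\deg_vJ\le16$ and $\omega^*\le\kappa^{O(1)}$. Then:

- if $P$ is certifiable, so is $\omega P$;
- if $\omega P$ is certifiable and $\omega^*\ge\kappa^{-O(1)}$, so is $P$.

To verify (iii), note that $\pm(\omega(v')-\omega(v))J(v',v)$ are comparators. Hence $\pm r_x(\omega^*-\omega)P$ are certifiable. Both claims now follow from (i) and the identity
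$$r_x\omega^*P=r_x\omega P+r_x(\omega^*-\omega)P .$$
Here the factors $r_x$ and $r_x\omega^*$ can be replaced by their uniform bounds because $\omega P$ and $P$ are sums of squares.

Every auxiliary polynomial below has $\|\cdot\|_1\le\kappa^{O(1)}$, and $\|g(x)\|\le\kappa^{O(1)}$. Each use of a rule therefore turns costs of at most $C$ into a cost of at most $\kappa^{O(1)}(C+1)$. The rules are nested to depth $O(L)$, so every cost is $\kappa^{O(L)}$.

**Step 1: the forward pass.** Define the quadratic polynomials
$$\rho_l=\|a^l\|^2,\qquad \xi^l=(H^l)^\top a^l,\qquad e^l=\rho_lh^l-\xi^l .$$
Then $\rho_l^*\in[\kappa^{-2},\kappa^2]$ and $\xi^{l*}=\rho_l^*h^l$. The symmetric polynomial
$$J_l(v',v)=\|\rho_l(v)\xi^l(v')-\rho_l(v')\xi^l(v)\|^2$$
has degree $4$ in $v$ and satisfies $J_l(g(x),v)=(\rho_l^*)^2\|e^l\|^2$. Rule (iii) thus applies to $\|e^l\|^2$ with weights $\omega$ of degree up to $12$.

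We show by induction that $\|e^l\|^2$ is certifiable. For $l=0$ this is rule (ii), since $e^0=\rho_0x-\xi^0$.

Let $l\ge1$, and fix a unit $j$ of layer $l$. Write $h=h^l_j$ and $z=z^l_j$, and let $W^l_j$ be the $j$-th row of $W^l$. Define the quartic polynomials
$$\lambda=\rho_l\rho_{l-1},\qquad Y=\rho_{l-1}\xi^l_j,\qquad Z=\rho_l\big(b^l_j\rho_{l-1}+W^l_j\xi^{l-1}\big).$$
They do not depend on $x$. They satisfy $Y^*=\lambda^*h$ and $Z^*=\lambda^*z$, so $q=Y(Y-Z)$ vanishes at $g(x)$. Put
$$U=\lambda h-Y=\rho_{l-1}e^l_j,\qquad V=\lambda z-Z=\rho_lW^l_je^{l-1}.$$
Since $h(h-z)=0$ and $2h-z=|z|$, expanding $q$ gives
$$U^2=|z|\lambda U+q-VY .$$
Multiplying by $\lambda U$ and completing a square, we get
$$\lambda U^3+\frac{(q-VY)^2}{2|z|}-\frac{|z|}{2}\lambda^2U^2=\frac{\big(|z|\lambda U+q-VY\big)^2}{2|z|}. \tag{5}$$

The polynomial
$$\lambda(v)\lambda(v')\big(\lambda(v)Y(v')-\lambda(v')Y(v)\big)^3$$
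is a comparator, and it equals $(\lambda^*)^4\lambda U^3$ at $v'=g(x)$. Multiply (5) by $(\lambda^*)^4\in[\kappa^{-16},\kappa^{16}]$ and use $|z|\ge1/\kappa$. This gives
$$\tfrac12\kappa^{-17}\lambda^2U^2\ \preceq\ (\lambda^*)^4\lambda U^3+\kappa^{17}q^2+\kappa^{19}(\rho_lY)^2\|e^{l-1}\|^2 .$$

The first term on the right is certified by the comparator just displayed. The second is certifiable by (ii). The third is certifiable by the induction hypothesis and (iii), with the degree-$12$ weight $(\rho_lY)^2$.

Summing over $j$ shows that $\rho_l^2\rho_{l-1}^4\|e^l\|^2$ is certifiable. The weight $\rho_l^2\rho_{l-1}^4$ has degree $12$, and its true value is at least $\kappa^{-12}$. Rule (iii) removes it, which completes the induction.

**Step 2: the weight blocks.** Let $G^l=H^l-a^l(h^l)^\top$. We have
$$\rho_lG^l=\big(\rho_lH^l-a^l(\xi^l)^\top\big)-a^l(e^l)^\top,$$
and hence
$$\rho_l^2\|G^l\|_F^2\preceq2\|\rho_lH^l-a^l(\xi^l)^\top\|_F^2+2\rho_l\|e^l\|^2 .$$
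The first term on the right is certifiable by (ii), and the second by Step 1 and (iii). The symmetric polynomial
$$\sum_{i,i',j}\big(a^l_{i'}(v')H^l_{ij}(v)-a^l_i(v)H^l_{i'j}(v')\big)^2$$
equals $\rho_l^*\|G^l\|_F^2$ at $v'=g(x)$. Rule (iii) therefore removes the weight $\rho_l^2$, and $\|G^l\|_F^2$ is certifiable.

**Step 3: the backward pass.** Since $a^{L*}=1$, rule (ii) certifies $(a^L-a^{L*})^2$. For a unit $j$ of a hidden layer $l$, consider the linear polynomial
$$q_j=b^l_ja^{l-1}_j+\sum_iW^l_{ji}H^{l-1}_{ji}-\sum_iW^{l+1}_{ij}H^l_{ij}.$$
Its true value is $z^l_j\delta^l_j-h^l_j\sum_iW^{l+1}_{ij}\delta^{l+1}_i$, which is zero by the chain rule. Substitute $H^l=G^l+a^l(h^l)^\top$, do the same for $H^{l-1}$, and subtract the true value. We obtain
$$z^l_j\big(a^{l-1}_j-\delta^l_j\big)=q_j-\sum_iW^l_{ji}G^{l-1}_{ji}+\sum_iW^{l+1}_{ij}\Big(G^l_{ij}+h^l_j\big(a^l_i-\delta^{l+1}_i\big)\Big).$$
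As $|z^l_j|\ge1/\kappa$, it follows that
$$\|a^{l-1}-\delta^l\|^2\preceq\kappa^{O(1)}\Big(\sum_jq_j^2+\|G^{l-1}\|_F^2+\|G^l\|_F^2+\|a^l-\delta^{l+1}\|^2\Big).$$
By downward induction, every $\|a^l-a^{l*}\|^2$ is certifiable. Since $H^l-H^{l*}=G^l+(a^l-a^{l*})(h^l)^\top$, so is $\|v-g(x)\|^2$.

**Step 4: perturbations.** Let $s=1+\|v\|^2$ and $Q=s^7\|v-g(x)\|^2$. Apply (iii) with $J=\|v-v'\|^2$ and $\omega=s^7$. It gives a comparator $B_0$ with $\|B_0\|_1\le\kappa^{O(L)}$ and $Q\preceq B_0(x,g(x),v)$.

Let $s_0=1+2\|g(x)\|^2$. Then $s\preceq s_0+2\|v-g(x)\|^2$, so $s^{i+1}\preceq s_0s^i+2Q$ for $0\le i\le7$. Therefore $s^8\preceq\kappa^{O(1)}(1+Q)$.

If $\|\tilde g-g(x)\|\le\nu\le1$, the polynomial $B_0(x,\tilde g,\cdot)-B_0(x,g(x),\cdot)$ has coefficient norm at most $\nu\kappa^{O(L)}$. By (4), for an absolute constant $c'$,
$$Q\preceq B_0(x,\tilde g,v)+\nu\kappa^{c'L}(1+Q).$$
When $\nu\kappa^{c'L}\le1/2$, this yields $\|v-g(x)\|^2\preceq Q\preceq2B_0(x,\tilde g,v)+2\nu\kappa^{c'L}$. Take $B=2B_0$ and $c_0$ large enough. ∎

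### A.3 Proof of Theorem 4.2

Let $B$ be the comparator of Lemma 4.1, and define the comparator
$$\tilde B(x,v',v)=3\mu^2B(x,Av',Av)+3\|v-MAv\|^2-3\|v'-MAv'\|^2 .$$
Fix an input that satisfies the assumptions, and abbreviate $\phi=\phi(x)$ and $g=g(x)$. From the decomposition $v-\phi=(v-MAv)+M(Av-g)+(Mg-\phi)$ we get
$$\|v-\phi\|^2\preceq3\|v-MAv\|^2+3\mu^2\|Av-g\|^2+3\nu^2 .$$

Apply Lemma 4.1 with $\tilde g=A\phi$, substituting $Av$ for the indeterminate. Since $\|\phi-MA\phi\|\le2\mu\nu$,
$$\|v-\phi\|^2\preceq\tilde B(x,\phi,v)+12\mu^2\nu^2+3\mu^2\nu\kappa^{c_0L}+3\nu^2\preceq\tilde B(x,\phi,v)+\alpha^2/4 .$$
Finally, $\|\tilde B\|_1\le(k\mu\Lambda\kappa^L)^{O(1)}$. Proposition 3.1 applies with this bound in place of $\Lambda$. ∎

### A.4 Proof of Lemma 5.1

We first show that a fresh random vector is usually a bounded combination of earlier ones.

**Lemma A.1.** Let $s_0,\dots,s_T$ be i.i.d. vectors in $\mathbb R^p$. With probability at least $1-2p/(T+1)$, we have $s_0=\sum_{t\ge1}\beta_ts_t$ for some $\beta$ with $\|\beta\|\le1$.

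*Proof.* Let $\Pi$ be the orthogonal projection onto the kernel of the matrix $[s_0\,\cdots\,s_T]$. Its trace is at least $T+1-p$. By symmetry and Markov's inequality, $\Pi_{00}\ge1/2$ with the stated probability. In that case take $\beta_t=-\Pi_{t0}/\Pi_{00}$. Since $\sum_{t\ge0}\Pi_{t0}^2=\Pi_{00}$, we get $\|\beta\|^2=1/\Pi_{00}-1\le1$. ∎

**Linearization.** Consider weights within distance $1$ of $w$. By induction over the layers, the output and all pre-activations are bounded by $\kappa^{O(L)}$ and are $\kappa^{O(L)}$-Lipschitz in the weights. For each fixed activation pattern, the output is a polynomial in the weights whose gradient and Hessian have norm $\kappa^{O(L)}$.

Consequently, for large $c$, the steps $s_t=(w_t-w_{t-1})/\eta$ satisfy $\|s_t\|\le\kappa^{O(L)}$, and all checkpoints lie in a ball of radius $\eta\Gamma^{O(1)}$ around $w$. No pre-activation of a regular input changes sign in this ball.

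Let $S$ be the $T\times p$ matrix with rows $s_t^\top$. Taylor's theorem and the bound $|F_t-f_{w_t}|\le\eta^2$ give
$$\|\Delta(x)-Sg(x)\|\le\eta\Gamma^{O(1)}\qquad\text{for regular }x .$$
For arbitrary inputs, the Lipschitz bound gives $\|\Delta(x)\|\le\Gamma^{O(1)}$.

By (1), $f_w(x)=\langle\bar w,g(x)\rangle$, where $\bar w$ agrees with $w$ on the output layer and is zero elsewhere. Let $M$ consist of the row $\bar w^\top$ followed by the rows of $RS$. Since $\|R\|\le\sqrt T$, the bounds on $\|\phi\|$ and $\|M\|$ follow, as does the first inequality in (3).

**The steps span most gradients.** Call an example *good* if its input is regular and $|\ell'(f_w(x),y)|\ge1/\kappa$. For a minibatch, let $\bar s$ be the average of $-\ell'(f_w(x),y)g(x)$ if all its examples are good, and let $\bar s=0$ otherwise. The vectors $\bar s_1,\dots,\bar s_T$ of the teacher's minibatches are i.i.d. For a minibatch of good examples, $\|s_t-\bar s_t\|\le\eta\Gamma^{O(1)}$.

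Draw $m+1$ fresh examples, indexed $0,\dots,m$. Let $\bar s^{(i)}$ be the vector of the minibatch that omits example $i$. If all these examples are good, then
$$-\ell'(f_w(x_0),y_0)\,g(x_0)=\sum_{i=0}^m\bar s^{(i)}-m\,\bar s^{(0)} .$$
The coefficients on the right have absolute sum at most $2m$.

Apply Lemma A.1 to each $\bar s^{(i)}$, taking $\beta_t=0$ whenever $\bar s_t=0$. Except with probability $(m+1)(1+2p)/T\le6\cdot10^{-5}/n$, the input $x_0$ is regular and
$$\|g(x_0)-S^\top\beta\|\le\eta\Gamma^{O(1)}\quad\text{for some }\beta\text{ with }\|\beta\|\le2m\kappa\le2\kappa^2. \tag{6}$$
This property depends only on $x_0$ and the teacher's minibatches. By Markov's inequality, with probability at least $0.994$ over the minibatches, it holds on a set of inputs of probability at least $1-1/(100n)$.

**The projection.** Let the columns of $O$ be an orthonormal basis of the column space of $S$, which has dimension $r\le p$. For a uniform sign vector $\chi$, we have $\mathbb E\|O^\top\chi\|^4\le r^2+2r$. Since the rows of $R$ are independent,
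$$\mathbb E\|O^\top R^\top RO-I\|_F^2\le\frac{r^2+r}{400p^2}\le\frac1{200}.$$
With probability at least $0.99$, this norm is at most $3/4$. In that case $\|Sa\|\le2\|RSa\|\le2\|Ma\|$ for all $a\in\mathbb R^p$.

The linear functional $Ma\mapsto\langle\beta,Sa\rangle$ is then well defined and has norm at most $2\|\beta\|$. Hence $S^\top\beta=M^\top u$ for some $u$ with $\|u\|\le4\kappa^2$. Together with (6), this proves the second inequality in (3). ∎

### A.5 Proof of Theorem 2.1

Condition on the event of Lemma 5.1. For $\theta>0$, let $A_\theta=(M^\top M+\theta I)^{-1}M^\top$. Then
$$\|A_\theta\|\le\frac1{2\sqrt\theta},\qquad\|I-A_\theta M\|\le1,\qquad(I-A_\theta M)M^\top=\theta A_\theta .$$
For every input that satisfies (3) and every $v\in\mathbb R^k$, it follows that
$$\|A_\theta v-g(x)\|\le\frac{\|v-Mg(x)\|}{2\sqrt\theta}+2\kappa^2\sqrt\theta+\eta\Gamma^{c_1}. \tag{7}$$
Taking $v=\phi(x)$ and $\theta=\eta$ gives $\|A_\eta\phi(x)-g(x)\|\le\sqrt\eta\,\Gamma^{O(1)}$.

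Let $\alpha_0=(\alpha/(4\kappa^2))^2$. For large enough $c$, we have $\eta\Gamma^{c_1}\le\alpha_0$. Moreover, Theorem 4.2 applies with accuracy $\alpha_0$, error $\varepsilon/2$, matrix $A_\eta$, $\mu=\Gamma^{c_1}$, and $\Lambda=1/\eta$. Its running time is polynomial in $T$ and $\log(1/\eta)$. With overall probability at least $0.96$, it returns a map $\psi$ such that both (3) and $\|\psi(x)-\phi(x)\|\le\alpha_0$ hold outside a set of inputs of probability $\varepsilon/2+1/(100n)\le\varepsilon$.

On the remaining inputs, the first coordinate $\hat f$ of $\psi$ satisfies $|\hat f(x)-f_w(x)|\le\alpha_0+\eta^2\le\alpha$. Applying (7) with $v=\psi(x)$ and $\theta=\alpha_0$ gives
$$\|A_{\alpha_0}\psi(x)-g(x)\|\le\sqrt{\alpha_0}+2\kappa^2\sqrt{\alpha_0}+\alpha_0\le\alpha .$$
The theorem follows with $A=A_{\alpha_0}$. ∎

### A.6 Proof of Theorem 2.2

If one-way functions exist, there are pseudorandom functions $o:\{0,1\}^d\to\{0,1\}$ computed by circuits of polynomial size (Goldreich et al., 1986; Håstad et al., 1999). Write such a circuit as a layered circuit of gates $\mathbf 1\{s\ge1\}$, where $s$ is an affine form with polynomially bounded integer coefficients. For functions in $\mathsf{TC}^0$ the depth is constant. Such functions exist, for example, under the decisional Diffie–Hellman assumption (Naor and Reingold, 2004).

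Replace each gate by two ReLU units, using the identity
$$\mathbf 1\{s\ge1\}=2\sigma(s-\tfrac14)-2\sigma(s-\tfrac34)\qquad\text{for integer }s .$$
All pre-activations have absolute value at least $1/4$, and all activations are polynomially bounded. The two units of a gate have the same incoming weights and the same activation state, and their outgoing weights are opposite. Their backpropagated contributions to the previous layer therefore cancel.

**(a)** Add a separate chain with one unit per hidden layer. Its first unit has bias $1$, and each later unit copies its predecessor. Let the output be $2o(x)-2$ plus the last unit of the chain. Then $f_w(x)=2o(x)-1$ and $1\le\|\delta^l\|\le6$ for every $l$. With $y=f_w(x)$ and the logistic loss, $|\ell'|=1/(1+e)$. Every example thus meets the conditions of Theorem 2.1 with $\kappa=d^{O(1)}$.

Queries to $f_w$ can be answered with an oracle for $o$. A learner achieving the guarantee would predict $o$ on a fresh input with probability at least $0.81$. For a truly random function, the success probability is at most $1/2+d^{O(1)}2^{-d}$. This contradicts pseudorandomness.

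**(b)** Omit the chain, and append two layers of width one:
$$u=\sigma(2o(x)-1),\qquad u'=\sigma(1-2u),\qquad f_w(x)=1-2u' .$$
Again $f_w=2o-1$. With the same labels and loss, all conditions hold except the lower bound on $\|\delta^l\|$.

On every input, one of $u$ and $u'$ is inactive. As in Appendix A.4, no pre-activation changes sign during the $T$ steps. Each checkpoint's prediction therefore depends only on $o(x)$ and on the four parameters of $u'$ and the output unit. The updates of these parameters depend on the minibatches only through the values of $o$.

All checkpoints can thus be simulated to precision $\eta^2$ in polynomial time with an oracle for $o$. The argument of part (a) gives the same contradiction. ∎
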